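# Steps of the Price of Robustness for Mixed-Integer Problems with Rational Polyhedral Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the uncertainty sets of a mixed-integer linear problem (MIP) are scaled by a radius, the optimal value of the robust counterpart traces out a curve between zero and the radius of robust feasibility (RRF). We ask whether this curve has finitely many pieces and whether the best trade-off on it can be computed exactly. We assume rational data, a finite nominal optimum, and uncertainty sets that are rational polytopes containing zero. The variables need not be bounded. Already with two integer variables, the curve can jump infinitely often on an interval on which it is bounded. With $k$ integer variables, its pieces accumulate at no more than $\lfloor k/2\rfloor$ radii below the RRF, and only from the right. This bound is sharp, and the numbers that occur as such radii are exactly the positive irrational algebraic numbers. We then maximize a polynomial benefit of the radius minus the cost over a bounded range of radii. The decision version is NP-complete. The optimal value is an algebraic number of polynomial size, and polynomially many MIP feasibility tests determine it exactly, even if it is not attained.

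**Key words:** Robust optimization, Mixed-integer programming, Price of robustness, Parametric optimization, Computational complexity

## 1. Introduction

A robust solution has to remain feasible for all data in a prescribed uncertainty set. A larger set gives more protection at a higher cost, which Bertsimas and Sim (2004) call the price of robustness. The radius of robust feasibility (RRF) is the supremum of the scaling factors of the set for which a robust solution exists at all. It was first studied for continuous problems; see Goberna et al. (2014) and the survey of Goberna et al. (2022).

Liers et al. (2022) extend the RRF to mixed-integer linear problems (MIPs) and admit safe variables and constraints, i.e., ones that carry no uncertainty. At the end of their computational study, they sample the optimal value of three MIPLIB instances on a grid of radii between zero and the RRF. One of these trade-off curves looks regular, one looks like a staircase, and one shows both behaviors.

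A grid cannot reveal what happens between its points. This suggests the question of the present paper: *does the trade-off curve of a MIP have finitely many steps, and can the best trade-off be found without a grid?* We answer it for rational MIPs with polyhedral uncertainty sets.

Stability of robust problems under changes of the uncertainty set is analyzed by Chan and Mar (2017). Carrizosa et al. (2015) balance robustness and cost in facility location, and Berthold et al. (2021) maximize the covered uncertainty under a fixed budget. Closest to our question, Chassein and Goerigk (2018) follow the optimal solution through all sizes of the uncertainty set. They consider binary problems with uncertain costs, where finitely many solutions always suffice.

The value of a linear problem (LP) with one parameter in the matrix is piecewise rational; see Freund (1985) for the local analysis and Boveroux et al. (2026) for the NP-hardness of optimizing over the parameter. This description carries over to MIPs with bounded integer variables. We will see that it fails for general ones. Classical results on MIP value functions, such as Blair and Jeroslow (1977), vary only the right-hand side.

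If the radius is a decision variable, the robust counterpart becomes a nonconvex mixed-integer system with many bilinear constraints. Such systems are undecidable in general (Jeroslow 1973, Scoones et al. 2024). Poss et al. (2026) show that robust integer problems with decision-dependent polyhedral uncertainty are NP-complete when bounded and undecidable otherwise. Without bounds, membership in NP is known for a single quadratic constraint (Del Pia et al. 2017). It is also known for a single multiplier if the multiplier and all variables are integer (Mansutti and Starchak 2025). Neither result covers a real radius that acts on many constraints.

We assume throughout that the data are rational, that the nominal optimum is finite, and that the uncertainty sets are rational polytopes containing zero. Under these assumptions, we obtain three results.

(i) In Section 2, we identify finitely many critical radii. Away from them, the curve is locally the minimum of finitely many LP value functions.

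(ii) In Section 3, we determine where the pieces of the curve can accumulate below the RRF. With $k$ integer variables, there are at most $\lfloor k/2\rfloor$ such radii, and this bound is sharp. Pieces accumulate only from the right, and the possible limits are exactly the positive irrational algebraic numbers.

(iii) In Section 4, we maximize a polynomial benefit of the radius minus the cost over a bounded range of radii. We prove that the decision problem is NP-complete and that the optimal value can be computed exactly with polynomially many calls to an NP oracle. No bounds on the variables or on the number of uncertain constraints are needed.

## 2. The Trade-off Curve of a MIP and Its Critical Radii

Let $X=\mathbb Z^k\times\mathbb R^{n-k}$. We write $x=(z,y)$ with $z\in\mathbb R^k$ and set $\pi(x)=z$. For a finite index set $J$, the nominal problem is

$$\min_{x\in X}\{c^Tx:\ (\bar a^j)^Tx\le \bar b^j,\ j\in J\}.\tag{P}$$

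As in Section 3 of Liers et al. (2022), every constraint has its own uncertainty set $\mathcal U_j\subset\mathbb R^{n+1}$, which need not be full-dimensional. With the support function $\delta^\star$, the robust counterpart for the radius $\alpha\ge0$ has the value

$$v(\alpha)=\inf_{x\in X}\{c^Tx:\ (\bar a^j)^Tx+\alpha\,\delta^\star((x,-1)\mid\mathcal U_j)\le\bar b^j,\ j\in J\}.$$

We call $v$ the *trade-off curve*. The RRF is $\rho=\sup\{\alpha\ge 0: v(\alpha)<\infty\}\in[0,\infty]$.

**Assumption 1.** *Problem* (P) *has rational data and a finite optimal value. Each $\mathcal U_j$ is a polytope that contains zero and is given by rational inequalities.*

Write $\mathcal U_j=\{u:G_ju\le r^j\}$, so that $r^j\ge0$. By LP duality,

$$\delta^\star((x,-1)\mid\mathcal U_j)=\min\{(r^j)^T\lambda^j:\ G_j^T\lambda^j=(x,-1),\ \lambda^j\ge0\}.$$

We append the vectors $\lambda^j$ to the continuous variables, clear denominators, and reuse the symbols $n$, $J$, and $X$. The number $k$ does not change. Then $v(\alpha)=\inf\{c^Tx:x\in P(\alpha)\cap X\}$ with

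$$P(\alpha)=\{x\in\mathbb R^n:\ \alpha\, d_j(x)\le s_j(x),\ j\in J\}.$$

Here $d_j$ and $s_j$ are affine functions with integer coefficients. Constraints that do not involve $\alpha$ have $d_j\equiv0$. These constraints imply $d_j\geq 0$ for all $j\in J$, and therefore

$$d_j\ge0\ \text{ and }\ s_j\ge0\ \text{ on }P(0),\qquad P(\alpha)\subseteq P(\beta)\ \text{ for }0\le\beta\le\alpha.\tag{1}$$

In particular, $v$ is nondecreasing. After scaling, $c$ is integer. The objective is bounded below on $P(0)$, since an improving ray could be chosen integer and would make (P) unbounded.

We call an object *short* if its encoding length is bounded by a polynomial in the input length. The polynomial may depend on the place in the proof, but not on the instance. Polynomials are encoded by the list of all their coefficients. Algebraic numbers are encoded by their minimal polynomial and an isolating interval or rectangle. We use the following standard facts; see Schrijver (1986) and Basu et al. (2006).

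- A fixed number of short real algebraic numbers lie in a field $\mathbb Q(\theta)$ with short real $\theta$. Their coordinates with respect to the powers of $\theta$ are short.
- Minors of short matrices over $\mathbb Q(\theta)[\alpha]$ are short, and so are the roots of nonzero short polynomials.
- The modulus of a nonzero short number lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Hence distinct short numbers are at least $2^{-\mathrm{poly}}$ apart.
- A polyhedron given by any finite number of short inequalities over $\mathbb Q(\theta)$ is generated by short points and short rays.

We also need two known properties of linear systems. Single points count as intervals throughout.

**Proposition 1.**

*(i) Consider a system $Mw\le b$ in which some prescribed rows are strict. Its solvability depends only on the signs of the minors of $[M\ b]$.*

*(ii) Let the LP $\min\{c^Tw:M(\alpha)w\le b\}$ have rational data, with $M$ affine in $\alpha$. Suppose it is not unbounded for any $\alpha$ in an interval $I$. Then $I$ splits into finitely many intervals on each of which the LP is infeasible or its value is a rational function. For short data, the break points and the rational functions are short.*

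*Proof.* By Motzkin's transposition theorem, infeasibility in (i) is certified by an extreme ray $\lambda$ of $\{\lambda\ge0:\lambda^TM=0\}$. Whether $\lambda$ is a certificate depends on its support and on the sign of $\lambda^Tb$. By Cramer's rule, and up to a common factor, the nonzero entries of $\lambda$ and the number $\lambda^Tb$ are signed minors of $[M\ b]$.

For (ii), append the row $(c^T,0)$ to $[M(\alpha)\ b]$ and cut $I$ at the roots of all nonzero minors. The signs of these minors determine whether the LP is feasible and which bases are optimal. The value of a basis is, up to sign, a quotient of two of them. □

For a rational budget $B$, let

$$P_B(\alpha)=\{x\in P(\alpha):c^Tx\le B\},\qquad v_B(\alpha)=\inf\{c^Tx:x\in P_B(\alpha)\cap X\}.$$

We have $v_B(\alpha)=v(\alpha)$ whenever $v(\alpha)<B$. Let $\hat d_j$ and $\hat s_j$ be the linear parts of $d_j$ and $s_j$, and define

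$$K(\alpha)=\{h:\ c^Th\le0,\ \alpha\,\hat d_j(h)\le\hat s_j(h),\ j\in J\},\qquad L(\alpha)=\operatorname{span}K(\alpha).$$

The cone $K(\alpha)$ is the recession cone of every nonempty $P_B(\alpha)$. By (1) and the boundedness of the objective, these cones shrink as $\alpha$ grows, and

$$\hat d_j(h)\ge0\quad\text{and}\quad c^Th=0\qquad\text{for all }h\in K(0),\ j\in J.\tag{2}$$

We call a radius *critical* if it is zero or if $L$ is not constant in any neighborhood of it.

**Lemma 1.** *There are finitely many critical radii $0=\xi_0<\dots<\xi_r$, with $r\le n$, and they are short algebraic numbers. Set $\xi_{r+1}=\infty$. On each interval $(\xi_i,\xi_{i+1})$, the space $L(\alpha)$ equals a fixed rational subspace $L_i$.*

*Proof.* The spaces $L(\alpha)$ are nested, so they change only where their dimension drops. This gives $r\le n$. Each $L_i$ is rational because $L(\alpha)$ is rational for rational $\alpha$.

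By Proposition 1(i), the signs of the minors of the matrix defining $K(\alpha)$ determine its implicit equations. They also determine the rank of these equations, and hence $\dim L(\alpha)$. Thus every positive critical radius is a root of a nonzero minor. □

The next lemma rounds along recession directions. This device is classical, and a related rounding argument proves Theorem 2 of Liers et al. (2022).

**Lemma 2.** *Let $B$ and $\beta\in(\xi_i,\xi_{i+1})$ be rational. There is a finite set $Z\subset\mathbb Z^k$ such that, for all $\alpha\in[\beta,\xi_{i+1})$,*

$$v_B(\alpha)=\min_{z\in Z}\ \min\{c^Tx:\ x\in P_B(\alpha),\ \pi(x)\in z+\pi(L_i)\}.\tag{3}$$

*If $B$ and $\beta$ are short, then every LP in* (3) *has short data.*

*Proof.* We may assume $P_B(\beta)\neq\emptyset$. Write $P_B(\beta)=Q+K(\beta)$ with a polytope $Q$, and fix a basis of $L_i$ that consists of integer vectors. Every $x\in P_B(\alpha)\cap X$ lies in $Q+L_i$. Subtracting an integer combination of the basis vectors therefore moves $x$ to a point of $X$ of norm at most $R$, where $R$ depends only on $Q$ and the basis. Let $Z$ consist of all integer vectors of norm at most $R$. This proves "$\ge$" in (3). For short $B$ and $\beta$, the vertices of $Q$, the basis, and $R$ can be chosen short.

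Conversely, let $x$ be feasible for one of the LPs. Then $x+h\in X$ for some $h\in L_i$. Since $K(\alpha)$ spans the rational space $L_i$, its relative interior contains an integer vector $h'$. For a large integer $t$, we have $h+th'\in K(\alpha)$. The point $x+h+th'$ lies in $P_B(\alpha)\cap X$, and by (2) it has the same cost as $x$. □

The set $Z$ may grow without bound as $\beta$ decreases to $\xi_i$. The next section shows when this can affect the curve.

## 3. Accumulation of the Pieces of the Trade-off Curve

We call a radius $\xi\in[0,\rho)$ *regular* if some neighborhood of $\xi$ in $[0,\rho)$ splits into finitely many intervals on each of which $v$ is a rational function. Otherwise, $\xi$ is *singular*. On a compact subinterval of $[0,\rho)$ without singular radii, the curve thus has finitely many pieces.

**Theorem 1.** *Under Assumption 1, the following statements hold for a MIP with $k$ integer variables.*

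*(i) If $0<\xi<\infty$ and $v$ is bounded on $[0,\xi)$, then $v$ is a rational function on some interval $(\xi-\varepsilon,\xi)$. This applies to every $\xi\in(0,\rho)$.*

*(ii) There are at most $\lfloor k/2\rfloor$ singular radii, and each of them is an irrational algebraic number.*

*(iii) For every $k$, some MIP has exactly $\lfloor k/2\rfloor$ singular radii, each of which is a limit of jumps of $v$. Every positive irrational algebraic number is a singular radius of some MIP, with a number of integer variables equal to its degree.*

The proof follows two examples and a lemma. Integer problems with irrational data can fail to attain their optimal value (Meyer 1974). In the first example, all data are rational, and the radius supplies the irrationality.

**Example 1.** Consider the robust counterpart

$$\min\ y\quad\text{s.t.}\quad \alpha z_1\le z_2+y,\quad 2\alpha z_2\le z_1,\quad z_1\ge1,\ z_2\ge0,\ y\ge0,\quad z\in\mathbb Z^2.\tag{4}$$

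The coefficient of $z_1$ in the first constraint varies in $\alpha[-1,1]$, and that of $z_2$ in the second varies in $\alpha[-2,2]$. Everything else is safe. The point $z=(1,0)$, $y=\alpha$ shows that $v(\alpha)\le\alpha$ and $\rho=\infty$.

Let $(p,q)$ be a solution of Pell's equation $p^2-2q^2=1$ in positive integers. For $\alpha=p/(2q)$, the point $z=(p,q)$, $y=1/(2q)$ is feasible.

Now let $\alpha>p/(2q)$, and let $(z,y)$ be feasible. The second constraint and $z_1\geq1$ give $qz_1-pz_2\ge1$. Hence

$$p\,(pz_1-2qz_2)=z_1+2q\,(qz_1-pz_2)\ge 1+2q>p.$$

The integer $pz_1-2qz_2$ is therefore at least $2$, and the first constraint gives $y\ge1/q$. Thus $v$ jumps from at most $1/(2q)$ to at least $1/q$ at each of the radii

$$\frac{p}{2q}=\frac34,\ \frac{17}{24},\ \frac{99}{140},\ \dots$$

These radii decrease to $1/\sqrt2$, which is consequently singular.

The second example has the form of von Neumann's growth model.

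**Example 2.** Let $\xi>0$ be algebraic of degree $k\ge2$, and let $C$ be the companion matrix of its minimal polynomial. Since $\xi$ is a simple eigenvalue, it has real right and left eigenvectors $r$ and $l$ with $l^Tr=1$.

Choose an invertible rational matrix $R$ whose columns are close to $r$ and generate a cone with $r$ in its interior. It suffices to perturb the vertices of a small simplex around $r$ in $r+r^\perp$. In the same way, choose $S$ with rows close to $l^T$. Then $A=SR$ has positive entries. With $A'=SCR$, the positive vectors $\tilde r=R^{-1}r$ and $\tilde l^T=l^TS^{-1}$ satisfy

$$(A'-\xi A)\tilde r=0,\qquad \tilde l^T(A'-\xi A)=0.$$

We rescale $\tilde l$ so that $\tilde l^T\mathbf 1=1$. Interval uncertainty in the coefficients of $z$ yields the robust counterpart

$$\min\ y\quad\text{s.t.}\quad \alpha Az\le A'z+y\mathbf 1,\quad \mathbf 1^Tz\ge1,\ z\ge0,\ y\ge0,\quad z\in\mathbb Z^k.$$

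For a fixed admissible $z$, the least feasible $y$ is a continuous nondecreasing function $\varphi_z(\alpha)$.

We have $\varphi_z(\xi)>0$. Otherwise $(A'-\xi A)z\ge0$, and multiplication by $\tilde l^T$ forces $A'z=\xi Az$. This is impossible because $Az\ne0$ and $\xi$ is irrational. By Dirichlet's approximation theorem, however, admissible vectors $z$ come arbitrarily close to the ray through $\tilde r$. Hence $\inf_z\varphi_z(\xi)=0$, and $v(\alpha)\to0$ as $\alpha\downarrow\xi$.

Multiplying the constraints by $\tilde l^T$ gives $\varphi_z(\alpha)\ge(\alpha-\xi)\,\tilde l^TAz$. For any $t>0$, only finitely many admissible $z$ have $\tilde l^TAz\le t$, and these satisfy $\varphi_z(\alpha)\ge\varphi_z(\xi)>0$ for $\alpha>\xi$. Thus $v(\alpha)/(\alpha-\xi)\to\infty$ as $\alpha\downarrow\xi$. No rational function has both limits, so $\xi$ is singular.

The next lemma shows that accumulation requires both an irrational radius and the loss of two integer dimensions.

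**Lemma 3.** *Let $\xi=\xi_i$ be critical. Suppose that $\xi$ is rational, or that $i\ge1$ and $\dim\pi(L_{i-1})\le\dim\pi(L_i)+1$. Then, for every budget $B$, there are $\varepsilon,R>0$ with the following property. For all $\alpha\in(\xi,\xi+\varepsilon)$ and $x\in P_B(\alpha)\cap X$, some point of $P_B(\alpha)\cap X$ of norm at most $R$ has the same cost as $x$.*

*Proof.* Suppose not. Then there are radii $\alpha^l>\xi$ with $\alpha^l\to\xi$ and points $x^l\in P_B(\alpha^l)\cap X$ that have no such replacement of norm at most $l$. Choose a face $F$ of $K(\xi)$ of least dimension with these two properties:

(a) $K(\alpha)\subseteq F$ for all $\alpha>\xi$.

(b) A subsequence of $(x^l)$ stays at bounded distance from $F$.

The cone $K(\xi)$ has both properties because $x^l\in P_B(\xi)$, so $F$ exists. We pass to the subsequence in (b) and set $V=\operatorname{span}F$.

The space $\pi(V)$ is rational. If $\xi$ is rational, this holds because $F$ is a rational cone. In the other case, $L_i\subseteq V\subseteq L_{i-1}$, so $\pi(V)$ equals $\pi(L_i)$ or $\pi(L_{i-1})$. Consequently, $\pi(V)\cap\mathbb Z^k$ is a full lattice in $\pi(V)$, and every point of $V$ lies within a fixed distance of the group $V\cap X$. By (b), there is a bounded sequence $b^l\in X$ with $x^l-b^l\in V$.

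Call $j\in J$ *tight* if $\hat s_j-\xi\hat d_j$ vanishes on $F$. We claim that

$$j\text{ tight}\quad\Longrightarrow\quad \hat d_j\text{ vanishes on }V\ \text{ or }\ d_j(x^l)\to\infty.\tag{5}$$

Let $j$ be tight, and suppose that $\hat d_j$ does not vanish on $V$. By (2), $F'=\{h\in F:\hat d_j(h)=0\}$ is a proper face of $F$. For $\alpha>\xi$ and $h\in K(\alpha)$, we have

$$0\le\hat s_j(h)-\alpha\hat d_j(h)=-(\alpha-\xi)\,\hat d_j(h).$$

Hence $F'$ satisfies (a). Now write $x^l$ as a bounded vector plus a nonnegative combination of finitely many generators of $F$. If $d_j(x^l)$ is bounded along a subsequence, then so are the coefficients of all generators outside $F'$. Then $F'$ also satisfies (b), against the choice of $F$. This proves (5).

For every $j$ that is not tight, $\hat s_j-\xi\hat d_j$ is positive on the relative interior of $F$. Take a large multiple of a relative interior point and round it to a point $h\in V\cap X$. The bounded sequence $\tilde x^l=b^l+h\in X$ then satisfies

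$$s_j(\tilde x^l)-\xi d_j(\tilde x^l)\ge1$$

for all $l$ and all $j$ that are not tight. For large $l$, these constraints therefore also hold at the radius $\alpha^l$.

For tight $j$, the inclusion $\tilde x^l-x^l\in V$ gives

$$s_j(\tilde x^l)-\alpha^ld_j(\tilde x^l)=s_j(x^l)-\alpha^ld_j(x^l)+(\alpha^l-\xi)\bigl(d_j(x^l)-d_j(\tilde x^l)\bigr).$$

By (5), this is nonnegative for large $l$. Finally, $c^T\tilde x^l=c^Tx^l$ by (2). The points $\tilde x^l$ are thus bounded replacements, which is a contradiction. □

*Proof of Theorem 1.* For (i), choose $B$ larger than the supremum of $v$ on $[0,\xi)$. Let $\xi\in(\xi_i,\xi_{i+1}]$, and apply Lemma 2 with a rational $\beta\in(\xi_i,\xi)$. By Proposition 1(ii), the right-hand side of (3) has finitely many pieces, because two distinct rational functions agree at only finitely many points.

For (ii), let $\xi<\rho$ and choose $B$ such that $v=v_B$ near $\xi$. If $\xi$ is not critical, then it is regular by Lemma 2. If $\xi$ satisfies the hypothesis of Lemma 3, then, just to the right of $\xi$, the curve is the minimum of the LP values obtained by fixing finitely many integer vectors $z$. Together with (i), this again shows that $\xi$ is regular.

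Every singular radius is therefore an irrational critical radius $\xi_i$ with

$$\dim\pi(L_{i-1})\ge\dim\pi(L_i)+2.\tag{6}$$

It is algebraic by Lemma 1. The spaces $\pi(L_i)\subseteq\mathbb R^k$ are nested, so (6) holds for at most $\lfloor k/2\rfloor$ indices.

For (iii), take $\lfloor k/2\rfloor$ independent copies of (4), scale the uncertainty sets of the $t$th copy by $t$, and add the objectives. For odd $k$, add an integer variable fixed to zero. The resulting curve is a sum of nondecreasing functions, so it keeps all their jumps. These accumulate at the radii $1/(t\sqrt2)$ for $t=1,\dots,\lfloor k/2\rfloor$. Example 2 proves the second claim. □

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $\rho>0$, then a single integer vector $z$ extends to an optimal robust solution for all sufficiently small $\alpha>0$.*

*(ii) If every $\mathcal U_j$ contains zero in its interior, then there is no singular radius.*

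*Proof.* For (i), apply Lemma 3 at $\xi=0$. By Proposition 1(ii), one of the finitely many resulting LP values is the smallest for all small $\alpha>0$.

In (ii), we may assume $c\neq0$. Let $\alpha>0$, and let $\bar h$ be the part of some $h\in K(\alpha)$ that belongs to the original variables. For every original constraint,

$$(\bar a^j)^T\bar h+\alpha\,\delta^\star((\bar h,0)\mid\mathcal U_j)\le0.$$

If $\bar h\ne0$, then all $(\bar a^j)^T\bar h$ are negative. For small $\varepsilon>0$, the vector $\bar h-\varepsilon c$ is then an improving ray of the relaxation of (P), which is impossible. Hence $\pi(L_i)=\{0\}$ for all $i$, and (6) never holds. □

Singular radii are thus a feature of the extended setting of Liers et al. (2022), in which zero need not be an interior point of the uncertainty sets.

## 4. Computing the Best Trade-off Exactly

Let a rational polynomial $f$ measure the benefit of the radius, and let $\bar u>0$ be a rational bound on the radii of interest. Both are part of the input. We consider

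$$\sigma=\sup\{f(\alpha)-c^Tx:\ \alpha\in[0,\bar u],\ x\in P(\alpha)\cap X\}.\tag{T}$$

A linear $f$ gives a weighted sum of robustness and cost, and a monomial can reward the volume of the uncertainty set. For $c=0$ and $f(\alpha)=\alpha$, we obtain $\sigma=\min\{\rho,\bar u\}$.

The decision version has a real algebraic number $\gamma$ as further input and asks for a solution of

$$\alpha\in[0,\bar u],\qquad x\in P(\alpha)\cap X,\qquad c^Tx\le f(\alpha)-\gamma.\tag{7}$$

**Theorem 2.** *Let Assumption 1 hold, and let $f$, $\bar u$, and $\gamma$ be as above. Then the following statements hold, the first two also if the last inequality in* (7) *is strict.*

*(i) The radii $\alpha$ for which* (7) *has a solution form a finite union of intervals.*

*(ii) If* (7) *is solvable, then it has a short algebraic solution. Deciding its solvability is NP-complete.*

*(iii) The value $\sigma$ is a short algebraic number. In polynomial time with an NP oracle, one can compute $\sigma$ exactly and decide whether it is attained.*

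By (i), the curve passes below the graph of a rational polynomial only finitely often on $[0,\bar u]$, even if it has infinitely many jumps there. Each oracle call in (iii) can be posed as the feasibility problem of a MIP of polynomial size.

**Example 3.** Take (4) with $f(\alpha)=\alpha$ and $\bar u=1$, and set $\xi=1/\sqrt2$. For $\alpha<\xi$, the cone given by $\alpha z_1\le z_2$ and $2\alpha z_2\le z_1$ contains positive integer points, so $v(\alpha)=0$. For $\alpha\ge\xi$, every feasible point has $z_2<\xi z_1$, and hence $y>\alpha-\xi$. Thus $\sigma=1/\sqrt2$ is not attained, and no bound on the variables preserves it.

Theorems 1 and 2(i) both depend on the monotonicity (1). The parametric MIP $\min\{y: y+\alpha z=1,\ y\ge0,\ z\in\mathbb Z\}$ has the value $1-\alpha\lfloor1/\alpha\rfloor$ for $\alpha>0$. Its pieces accumulate at zero, and it crosses the line $\alpha/2$ infinitely often.

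From now on, we assume $\bar u=1$, which is achieved by rescaling $f$ and the uncertainty sets. We first handle a fixed algebraic radius. We then show that every solution of (7) can be moved toward a short radius without changing its integer part.

### 4.1. Short Integer Points for Algebraic Data

Khachiyan and Porkolab (2000) bound integer solutions of convex problems with algebraic data by combining rational subspaces with Diophantine approximation. The next lemma follows their approach. We give a proof because we need a bound that is polynomial in the dimension.

We use the flatness theorem (Kannan and Lovász 1988). It states that a convex body in $\mathbb R^k$ without integer points admits a nonzero $a\in\mathbb Z^k$ such that $a^Tz$ varies by at most $\omega_k=O(k^2)$ on the body.

**Lemma 4.** *Let $\theta$ be a short real algebraic number. Let $\mathcal G$ be a finite family, of any cardinality, of affine functions on $\mathbb R^k$ with short coefficients in $\mathbb Q(\theta)$. For every $z^*\in\mathbb Z^k$, there is a short $z\in\mathbb Z^k$ such that $g(z)$ and $g(z^*)$ have the same sign for all $g\in\mathcal G$.*

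*Proof.* If a system of short rational equations has integer solutions, the Hermite normal form gives a short affine parametrization of them by some $\mathbb Z^{k'}$. We use this twice, keeping the notation after each substitution.

First, expand every $g$ with $g(z^*)=0$ in the power basis of $\mathbb Q(\theta)$. All its rational components vanish at $z^*$, and we restrict to the solutions of these equations. After discarding these functions and changing the signs of others, we have $g(z^*)>0$ for all $g\in\mathcal G$.

Second, let $Y=\{z:g(z)\ge0,\ g\in\mathcal G\}$. This polyhedron is generated by short points and short rays. The rational components of the rays span the smallest rational subspace that contains the recession cone of $Y$. This subspace is the kernel of a short integer matrix $E$. The integer vector $Ez^*$ lies in the convex hull of the images of the generating points, so it is short. We restrict to $Ez=Ez^*$, which leaves the recession cone unchanged.

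If the dimension is now zero, we are done. Otherwise, $Y$ is full-dimensional, all $g$ are positive on its interior, and its recession cone lies in no proper rational subspace. Since $Y$ contains a full-dimensional simplex with short vertices, its interior contains a closed ball $D$ with a short center and a radius $\varepsilon\ge2^{-\mathrm{poly}}$.

Let $r^1,\dots,r^t$ with $t\le k$ be short recession directions that span the linear hull of the recession cone. For $T>0$, the body

$$Y_T=D+\sum_{i=1}^t[0,T]\,r^i$$

lies in the interior of $Y$. For $a\in\mathbb Z^k\setminus\{0\}$, the function $a^Tz$ varies on $Y_T$ by

$$2\varepsilon\|a\|_2+T\sum_{i=1}^t|a^Tr^i|.$$

If $\|a\|_2>\omega_k/\varepsilon$, this exceeds $\omega_k$. Otherwise, $a$ is short. Some $a^Tr^i$ is nonzero, and its modulus is then at least $2^{-\mathrm{poly}}$. Hence, for a short $T$, the variation exceeds $\omega_k$ for every $a$. By the flatness theorem, $Y_T$ contains an integer point, and this point is short. □

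### 4.2. Decreasing the Radius for Fixed Integer Variables

Decreasing $\alpha$ relaxes the robust constraints, but it may tighten the last inequality in (7). We compensate by moving the continuous variables. The following lemma bounds the speed of such a motion.

**Lemma 5.** *Let $M(\beta)$ be a short matrix with at most $N$ columns whose entries are integer affine functions of $\beta$. Let $\Xi\subset\mathbb C$ contain the roots of its nonzero minors. Let the entries of $b(\beta)$ be real polynomials of polynomially bounded degree with coefficients of modulus at most $H$. Let $I\subseteq(0,1)$ be an open interval on which no nonzero minor of $[M\ b]$ vanishes, and suppose that the polyhedra*

$$Q(\beta)=\{w:M(\beta)w\le b(\beta)\},\qquad\beta\in I,$$

*are uniformly bounded.*

*Then every point of $Q(\alpha)$ with $\alpha\in I$ is the value at $\alpha$ of a differentiable curve $w(\beta)\in Q(\beta)$, $\beta\in I$, along which the set of active rows is constant. If $0<\eta\le1$ and $\beta$ has distance at least $\eta$ from $\Xi\setminus\partial I$, then*

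$$\|w'(\beta)\|_\infty\le\Lambda H\eta^{-2N}.$$

*Here $\Lambda$ is a short positive integer that does not depend on $H$, $I$, or $\eta$.*

*Proof.* Write the given point as a convex combination of basic solutions of $Q(\alpha)$. Keep the bases and the weights, and let $\beta$ vary. The slack of a basic solution in any row is, up to a fixed sign, a quotient of minors of $[M\ b]$. Its sign is therefore constant on $I$. This gives the curve.

Each coordinate of a basic solution has the form $p/q$. Here $q$ is a nonzero minor of $M$ of degree at most $N$, and the coefficients of $p$ have modulus at most $2^{\mathrm{poly}}H$. Since $p/q$ is bounded on $I$, every root of $q$ in $\partial I$ is a root of $p$ of at least the same multiplicity. We cancel these monic linear factors and obtain $\tilde p/\tilde q$.

By Horner's scheme, cancelling a factor $\beta-\xi$ with $|\xi|\le1$ multiplies the largest modulus of a coefficient by at most the degree. Hence the coefficients of $\tilde p$ and $\tilde q$ are bounded by $2^{\mathrm{poly}}H$ and $2^{\mathrm{poly}}$, respectively. The leading coefficient of $\tilde q$ is a nonzero integer, and its roots lie in $\Xi\setminus\partial I$. Thus $|\tilde q(\beta)|\ge\eta^N$, and the quotient rule gives the bound. □

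Fix either the weak or the strict version of (7). We call a pair $(z,\alpha)$ *good* if it extends to a solution. The next lemma is the main step of this section.

Its proof separates the constraints according to the size of $d_j(x)+s_j(x)$. The small constraints form a system with short data, however large $z$ is. The large constraints gain slack so quickly when the radius decreases that they cannot obstruct the motion.

**Lemma 6.** *There is a finite set $\Sigma\subset[0,1]$ of short algebraic numbers, containing $0$ and $1$, with the following property. If $(z,\alpha)$ is good, $\beta<\alpha$, and $[\beta,\alpha]\cap\Sigma=\emptyset$, then $(z,\beta)$ is good.*

*Proof. Step 1: Subsystems.* Let $m=|J|$ and $N=2m+1$. For $S\subseteq J$, define

$$W_S(x)=\bigl(c^Tx,\ (d_j(x),s_j(x))_{j\in S}\bigr).$$

We have $W_S(z,y)=T_Sy+t_S(z)$, where $T_S$ is a short integer matrix and $t_S(z)$ is integer for integer $z$. Choose a short integer matrix $E_S$ whose kernel is the image of $T_S$. Then $E_SW_S(x)$ is integer for all $x\in X$.

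The map $T_S$ has a short right inverse on its image. Hence there is a short positive integer $\kappa$, the same for all $S$, with the following lifting property. Whenever $E_Sw=E_SW_S(x)$, some $x'$ satisfies $\pi(x')=\pi(x)$, $W_S(x')=w$, and

$$|d_j(x')-d_j(x)|+|s_j(x')-s_j(x)|\le\kappa\,\|w-W_S(x)\|_\infty\qquad\text{for all }j\in J.\tag{8}$$

Let $C$ be a positive integer, and let $e$ be an integer vector with $\|e\|_\infty\le\|E_S\|_\infty C$, where $\|E_S\|_\infty$ is the row-sum norm. In the variables $w=(w_0,(p_j,q_j)_{j\in S})$, consider the system

$$E_Sw=e,\qquad \beta p_j\le q_j\ \ (j\in S),\qquad w_0\le f(\beta)-\gamma,\qquad -C\mathbf 1\le w\le C\mathbf 1.\tag{9}$$

Its matrix $M_S(\beta)$ does not depend on $e$ or $C$. Let $\Xi$ be the set of complex roots of all nonzero minors of all matrices $M_S$. This is a finite set of short numbers that is closed under conjugation.

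The coefficients on the right-hand side of (9) are bounded by a short multiple of $C$. After enlarging $\Lambda$, Lemma 5 therefore gives the speed bound $\Lambda C\eta^{-2N}$ for all systems (9).

*Step 2: Separation of scales.* Let $C_0$ be a short positive integer that bounds $|c^Tx|$ for all solutions of (7). It exists because the minimum of $c^Tx$ over $P(0)$ is short. For the reciprocal $\eta$ of a positive integer, set

$$C_i=C_0\,\bigl(2\kappa\Lambda\eta^{-2N}\bigr)^i,\qquad i=0,\dots,m+1.$$

Let $\Sigma(\eta)$ consist of $0$, $1$, and all roots in $[0,1]$ of nonzero minors of the augmented matrices of the systems (9). Here $S$ and $e$ range over all admissible choices, and $C\in\{C_0,\dots,C_m\}$. The set $\Sigma(\eta)$ is finite and contains $\Xi\cap[0,1]$. Its elements are short if $\eta$ is short.

> **Claim.** Let $(z,\alpha)$ be good, and let $\alpha$ lie in a component $I$ of $[0,1]\setminus\Sigma(\eta)$. If $\alpha$ has distance at least $2\eta$ from $\Xi\setminus\partial I$, then $(z,\beta)$ is good for all $\beta\in I\cap[\alpha-\eta,\alpha]$.

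To prove the claim, let $x=(z,y)$ solve (7) at the radius $\alpha$. The $m$ numbers $d_j(x)+s_j(x)$ miss at least one of the $m+1$ intervals $(C_i,C_{i+1}]$. For such an $i$, set

$$S=\{j\in J: d_j(x)+s_j(x)\le C_i\},\qquad C=C_i,\qquad e=E_SW_S(x).$$

By (1), the vector $W_S(x)$ solves (9) at $\alpha$. Lemma 5 yields a solution $w$ of (9) at $\beta$ with

$$\|w-W_S(x)\|_\infty\le\Lambda C_i\eta^{-2N}(\alpha-\beta)=\frac{C_{i+1}}{2\kappa}\,(\alpha-\beta).\tag{10}$$

Lift $w$ to a point $x'$ as in (8). At the radius $\beta$, this point satisfies all constraints $j\in S$ and the last inequality in (7). If that inequality was strict, it remains strict, because the active rows do not change.

Now let $j\notin S$. From $0\le\alpha d_j(x)\le s_j(x)$ and $0<\beta\le\alpha\le1$, we obtain

$$s_j(x)-\beta d_j(x)\ge(\alpha-\beta)\,d_j(x)\quad\text{and}\quad s_j(x)-\beta d_j(x)\ge\Bigl(1-\frac\beta\alpha\Bigr)s_j(x)\ge(\alpha-\beta)\,s_j(x).$$

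Averaging gives $s_j(x)-\beta d_j(x)\ge(\alpha-\beta)C_{i+1}/2$. By (8) and (10), replacing $x$ with $x'$ decreases this slack by at most $(\alpha-\beta)C_{i+1}/2$. Hence $x'\in P(\beta)$, which proves the claim.

*Step 3: Two values of $\eta$ suffice.* Choose a short $\eta_1$ such that distinct elements of $\Xi$ are at least $4\eta_1$ apart. Then choose a short $\eta_2\le\eta_1$ such that distinct elements of $\Xi\cup\Sigma(\eta_1)$ are at least $2\eta_2$ apart. Set

$$\Sigma=\Sigma(\eta_1)\cup\Sigma(\eta_2).$$

Let $(z,\alpha)$ be good with $\alpha\notin\Sigma$. If $\alpha$ has distance at least $2\eta_2$ from $\Xi$, then the claim applies with $\eta=\eta_2$.

Otherwise, $|\alpha-\xi|<2\eta_2$ for some $\xi\in\Xi$. This $\xi$ is real, since its distance from its conjugate is less than $4\eta_1$. By the choice of $\eta_2$, no element of $\Sigma(\eta_1)$ lies strictly between $\alpha$ and $\xi$. In particular, $\xi\in[0,1]$, and $\xi$ is an endpoint of the component of $[0,1]\setminus\Sigma(\eta_1)$ that contains $\alpha$. All other elements of $\Xi$ have distance at least $2\eta_1$ from $\alpha$. Thus the claim applies with $\eta=\eta_1$.

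In both cases, the radius can be decreased by any amount up to $\eta_2$, as long as no element of $\Sigma$ is reached. Finitely many such steps prove the lemma. □

### 4.3. From Short Solutions to the Exact Value

*Proof of Theorem 2.* By Lemma 6, the radii for which (7) is solvable meet each component of $[0,1]\setminus\Sigma$ in an initial segment. This proves (i).

For (ii), let $(z^*,\alpha)$ be good, and let $\xi$ be the largest element of $\Sigma$ with $\xi\le\alpha$. By Lemma 6, either $(z^*,\xi)$ is good, or $(z^*,\beta)$ is good for all $\beta$ slightly larger than $\xi$.

For fixed $(z,\beta)$, system (7) is a linear system in $y$. By Proposition 1(i), its solvability depends only on the signs of the minors $g(z,\beta)$ of its augmented matrix. These minors are short polynomials over $\mathbb Q(\gamma)$. They are affine in $z$, because $z$ occurs only in the right-hand side.

Expand every minor in powers of $\beta-\xi$, and let $\mathcal G$ be the family of all resulting coefficients. These are short affine functions of $z$ over $\mathbb Q(\gamma,\xi)$. Lemma 4 gives a short integer vector $z$ at which they have the same signs as at $z^*$. Hence $g(z,\beta)$ and $g(z^*,\beta)$ have the same sign at $\beta=\xi$ and at all slightly larger $\beta$. So $(z,\beta)$ is good for some $\beta$.

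For this short $z$, the good radii form a union of intervals whose endpoints are $0$, $1$, or roots of the nonzero short polynomials $g(z,\cdot)$. Some good $\beta$ is therefore short. Minimizing the cost over $y$ is then an LP with short data over $\mathbb Q(\gamma,\beta)$, and it has a short optimal solution. This gives a short solution of (7), which can be verified in polynomial time. NP-hardness already holds for $f=0$ and $\mathcal U_j=\{0\}$, where (7) contains the vertex cover problem.

For (iii), let $\mu$ be a short positive integer with $|f'|\le\mu$ on $[0,1]$, and let $B>v(0)+\mu$ be a short integer. Points of cost above $B$ have a smaller objective value in (T) than a nominal optimum at $\alpha=0$. Hence

$$\sigma=\sup_{\alpha\in[0,1]}\bigl(f(\alpha)-v_B(\alpha)\bigr).$$

Let $0=\zeta_0<\dots<\zeta_t=1$ consist of $1$ and the critical radii below $1$. For a short rational $\eta>0$, choose short rationals $\beta_i$ with $\zeta_i<\beta_i<\min\{\zeta_{i+1},\zeta_i+\eta\}$, and set

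$$A_\eta=\{0\}\cup\bigcup_{i<t}[\beta_i,\zeta_{i+1}),\qquad \tau(\eta)=\sup_{\alpha\in A_\eta}\bigl(f(\alpha)-v_B(\alpha)\bigr).$$

The number $\tau(\eta)$ is short. Indeed, by Lemma 2 and Proposition 1(ii), it equals $f(0)-v(0)$ or the supremum of a short rational function on an interval with short endpoints. Such a supremum is a value or a limit at an endpoint, or a value at a root of the derivative.

Let $\alpha\in[0,1]\setminus A_\eta$. Then $\zeta_i\le\alpha<\zeta_i+\eta$ for some $i\le t$. The point $\zeta_i$ is either zero or a limit from below of points of $A_1$. Since $v_B$ is nondecreasing,

$$f(\alpha)-v_B(\alpha)\le f(\zeta_i)-v_B(\zeta_i)+\mu\eta\le\tau(1)+\mu\eta.$$

Consequently,

$$\tau(\eta)\le\sigma\le\max\{\tau(\eta),\ \tau(1)+\mu\eta\}.\tag{11}$$

If $\sigma=\tau(1)$, then $\sigma$ is short. Otherwise, the strict version of (7) is solvable for $\gamma=\tau(1)$, and by (ii) it has a short solution. The objective value of this solution is a short number larger than $\tau(1)$. It therefore exceeds $\tau(1)+\mu\eta$ for some short $\eta$. Now (11) gives $\sigma=\tau(\eta)$, and $\sigma$ is again short.

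It remains to compute $\sigma$. A binary search on rational $\gamma$, using (ii), determines any polynomial number of bits of $\sigma$. By Kannan et al. (1988), the minimal polynomial of an algebraic number of degree at most $D$ and height at most $H$ can be recovered in polynomial time from a number of bits that is polynomial in $D$ and $\log H$. This yields $\sigma$ exactly. One further call with $\gamma=\sigma$ decides whether it is attained. □

## 5. Conclusion

For rational MIPs with polyhedral uncertainty, the trade-off curve can have infinitely many steps below the RRF. Its pieces can accumulate only from the right, only at irrational algebraic radii, and at no more than one radius for every two integer variables. Despite this behavior, optimizing a polynomial benefit against the cost over a bounded range of radii has the same worst-case complexity as mixed-integer linear optimization, up to polynomial-time reductions.

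The size bounds in Section 4 are large, and we do not claim that the resulting method is practical. It remains open how to decide which critical radii are singular. Another open question is the shape of the curve for ellipsoidal uncertainty sets with safe variables, where the recession cones need not be polyhedral.

## References

Basu S, Pollack R, Roy MF (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, Berlin).

Berthold H, Heller T, Seidel T (2021) A unified approach to inverse robust optimization problems. arXiv:2105.09588.

Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Blair CE, Jeroslow RG (1977) The value function of a mixed integer program: I. *Discrete Math.* 19:121–138.

Boveroux L, Carvalho M, Lodi A, Louveaux Q (2026) On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.

Chan TCY, Mar PA (2017) Stability and continuity in robust optimization. *SIAM J. Optim.* 27(2):817–841.

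Carrizosa E, Ushakov A, Vasilyev I (2015) Threshold robustness in discrete facility location problems: a bi-objective approach. *Optim. Lett.* 9(7):1297–1314.

Chassein A, Goerigk M (2018) Variable-sized uncertainty and inverse problems in robust optimization. *European J. Oper. Res.* 264(1):17–28.

Del Pia A, Dey SS, Molinaro M (2017) Mixed-integer quadratic programming is in NP. *Math. Program.* 162:225–240.

Freund RM (1985) Postoptimal analysis of a linear program under simultaneous changes in matrix coefficients. *Math. Program. Study* 24:1–13.

Goberna MA, Jeyakumar V, Li G, Vicente-Pérez J (2014) Robust solutions of multiobjective linear semi-infinite programs under constraint data uncertainty. *SIAM J. Optim.* 24(3):1402–1419.

Goberna MA, Jeyakumar V, Li G, Vicente-Pérez J (2022) The radius of robust feasibility of uncertain mathematical programs: A survey and recent developments. *European J. Oper. Res.* 296(3):749–763.

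Jeroslow RG (1973) There cannot be any algorithm for integer programming with quadratic constraints. *Oper. Res.* 21(1):221–224.

Kannan R, Lenstra AK, Lovász L (1988) Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Math. Comp.* 50:235–250.

Kannan R, Lovász L (1988) Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128(3):577–602.

Khachiyan L, Porkolab L (2000) Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23(2):207–224.

Liers F, Schewe L, Thürauf J (2022) Radius of robust feasibility for mixed-integer problems. *INFORMS J. Comput.* 34(1):243–261.

Mansutti A, Starchak MR (2025) One-parametric Presburger arithmetic has quantifier elimination. *Proc. MFCS 2025*, arXiv:2506.23730.

Meyer RR (1974) On the existence of optimal solutions to integer and mixed-integer programming problems. *Math. Program.* 7:223–235.

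Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Schrijver A (1986) *Theory of Linear and Integer Programming* (Wiley, Chichester).

Scoones A, Shirmohammadi M, Worrell J (2024) Reachability for multi-priced timed automata with positive and negative rates. arXiv:2407.18131.
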